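# Minimax manifold fitting from a noisy Markov trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov chain with mixing time $\tau$ moves on an unknown $d$-dimensional manifold and is observed $T$ times in noise of level $\sigma$. Puchkin, Timofeev and Spokoiny bounded the excess risk of the least squares manifold by $(\tau/T)^{\min(1/2,2/d)}$ times logarithmic factors. We determine the minimax excess risk up to constants, jointly in $T$, $\tau$ and $\sigma$, in two settings. When only the second moment of the noise is bounded, least squares is optimal for every $d\ne4$. When the noise is conditionally centered with a bounded third moment, the states have a density bounded above and below, and $d\ge5$, the optimal rate can be polynomially faster. It passes through four regimes as $\sigma$ grows, and in two of them a polynomially large mixing time costs nothing. Least squares over a suitable net attains this rate without knowledge of $\tau$.

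## 1 Introduction

A high-dimensional time series often stays near a manifold of small dimension $d$, and several forecasting methods begin by fitting that manifold. The fit is judged by its mean squared distance to fresh observations. For independent data, Narayanan and Mitter [13] and Fefferman, Mitter and Narayanan [8] bounded the excess of this risk over its minimum in a class of manifolds with positive reach. The latter obtained the rate $T^{-2/(d+4)}$ up to logarithms, free of the ambient dimension.

Puchkin, Timofeev and Spokoiny [16] treated a hidden Markov chain in a fixed ambient dimension. Their Theorem 1 gives the rate $(\tau\log T/T)^{\min(1/2,2/d)}$, with one more logarithm for $d=4$. This bound does not improve when the noise is small, and it divides the whole sample size by the mixing time $\tau$. No lower bound accompanies it.

The role of the noise level is better understood for recovery of the hidden manifold in Hausdorff distance; see [1, 9, 15] and, for isotropic noise, the recent papers [12, 22]. The excess risk poses a different problem, because the best fitting manifold need not be the hidden one. A manifold can lower its risk by tilting its tangent spaces towards the noise, an instability known from principal curves [6, 10].

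There are also related results in supervised learning. Bounds that improve with the best achievable risk were proved in [18]. The interplay of entropy and dependence is studied in [5]. For realizable or convex regression, the mixing time can be removed from the leading term [20, 21]. Manifold fitting is neither realizable nor convex.

Our main contribution is the exact order of the minimax excess risk under centered noise for $d\ge5$ (Theorems 2 and 3). One of its regimes has the rate $\sigma^2(\sigma^2T)^{-1/(d-2)}$, which comes from the tilting of tangent spaces and which we have not found in earlier work. We also sharpen the bound of [16] for least squares itself, in every dimension and under weaker conditions on the noise (Theorem 1).

Section 2 describes the model and Section 3 the estimators. The results are stated in Section 4 and proved in Section 5. The appendices prove the lemmas.

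### Notations

We write $\|\cdot\|$ for Euclidean and operator norms, $B(x,r)$ for a closed ball, $d(y,M)$ for the distance from a point to a set, and $d_H$ for the Hausdorff distance. Total variation takes values in $[0,1]$. The constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the parameters $d,D,\kappa,R,V,p_0,p_1$ introduced below. They never depend on $T$, $\tau$ or $\sigma$.

## 2 Statistical model

The observations are
$$Y_t=X_t+\varepsilon_t\in\mathbb R^D,\qquad 1\le t\le T,\tag{1}$$
where $(X_t)$ is a Markov chain on a manifold $M^*$. The chain need not be stationary or homogeneous. As in [16], let $\mathscr M$ be the class of compact connected $C^2$ submanifolds of $\mathbb R^D$ without boundary, contained in $B(0,R)$, with dimension $d<D$, volume at most $V$ and reach at least $\kappa$.

**(A1)** $M^*\in\mathscr M$.

**(A2)** For an integer $1\le\tau\le T$ and all $t,x,x'$,
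$$\|\mathbb P(X_{t+\tau}\in\cdot\mid X_t=x)-\mathbb P(X_{t+\tau}\in\cdot\mid X_t=x')\|_{TV}\le 1/2 .$$

**(A3)** The conditional law of $\varepsilon_t$ given $X_1,\varepsilon_1,\dots,X_{t-1},\varepsilon_{t-1},X_t$ depends only on $t$ and $X_t$, and $T^{-1}\sum_t\mathbb E\|\varepsilon_t\|^2\le\sigma^2$.

The mixing condition in [16] bounds the distance to stationarity by $A^2(1-\rho)^t$. It is written for the marginal laws, but the proof applies it to transitions. The marginal version alone would admit a chain frozen at a random point. We read the condition as holding from every initial state. It then gives (A2) once $\tau\ge\log(4A^2)/\log(1/(1-\rho))$.

The faster rates use two more conditions.

**(A4)** $\mathbb E[\varepsilon_t\mid X_t]=0$ and $\mathbb E[\|\varepsilon_t\|^3\mid X_t]\le\sigma^3$, where $\sigma\le1$.

**(A5)** The measure $\bar\pi=T^{-1}\sum_t\mathrm{Law}(X_t)$ has a density between $p_0>0$ and $p_1$ with respect to volume on $M^*$.

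**Example 1.** The centered sub-Gaussian noise of [16], independent of the chain, satisfies (A3) with $\sigma$ of order $\sqrt D\,\sigma_{\max}$. It satisfies (A4) if this $\sigma$ is at most one. For a stationary chain, the small ball condition of [16] implies (A5).

**Example 2.** In the model of [15], the pairs $(X_t,\varepsilon_t)$ are i.i.d. and $X_t$ has a density bounded above and below. The noise is conditionally centered, is bounded by $\sigma$, and may depend on $X_t$. For $\sigma\le1$, conditions (A2)–(A5) hold with $\tau=1$.

The empirical risk, the risk on an independent trajectory, and the excess risk are
$$L_T(M)=\frac1T\sum_{t=1}^Td^2(Y_t,M),\qquad L(M)=\mathbb EL_T(M),\qquad \mathcal E(M)=L(M)-L^\circ,$$
where $L^\circ=\inf_{\mathscr M}L\le L(M^*)\le\sigma^2$. We put
$$n=T/\tau,\qquad h=n^{-1/d},\qquad r_n=\begin{cases}n^{-1/2},&d<4,\\ n^{-1/2}\log(en),&d=4,\\ n^{-2/d},&d>4.\end{cases}$$

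## 3 Methodology

The class $\mathscr M$ need not be closed, so by the least squares estimator we mean any measurable $\widehat M\in\mathscr M$ with
$$L_T(\widehat M)\le\inf_{\mathscr M}L_T+r_n^2 .\tag{2}$$

Our second estimator works at a limited resolution. Restricting a minimum contrast estimator to a net is a classical remedy for large classes; see [3]. Let $u_j=2R\,2^{-j}$. By [9, Theorem 9], $(\mathscr M,d_H)$ has $u_j$-nets $\mathcal N_j\subset\mathscr M$ with
$$\log|\mathcal N_j|\lesssim u_j^{-d/2}.\tag{3}$$
We take $\mathcal N_0$ to be a singleton. For $0<a\le1$, let $I(a)$ be the least $j\ge0$ with $u_j\le a^2$, so that $u_{I(a)}\asymp a^2$. Define
$$\widetilde M_a\in\operatorname*{argmin}_{M\in\mathcal N_{I(a)}}L_T(M).\tag{4}$$

The following heuristic guides the choice of $a$. A ripple of width $a$ has height $a^2$ and slope $a$. Its height changes the risk by $a^4$. Centered noise of size $\sigma<a$ responds mainly to its slope, which changes the risk by $\sigma^2a$. Larger noise contributes $\sigma a^2$. We therefore set, for $d\ge4$,
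$$b(a)=a^4+\sigma a\,(\sigma\wedge a),\qquad a_T=T^{-1/d}\vee\Big[(\sigma^2/T)^{\frac1{d+4}}\wedge(\sigma^2T)^{-\frac1{d-2}}\Big].\tag{5}$$
The function $b$ is increasing, and $a_T\le1$ for $\sigma\le1$. Moreover,
$$\sigma a_T^{2-d/2}T^{-1/2}\le b(a_T).\tag{6}$$
Indeed, the left side is always at most $\sigma a_T^2$. It is at most $a_T^4$ if the first term in the bracket is the smaller one, and at most $\sigma^2a_T$ otherwise.

## 4 Theoretical results

We begin with least squares.

**Theorem 1.** *Under (A1)–(A3),*
$$\mathbb E\,\mathcal E(\widehat M)\lesssim\sqrt{L^\circ}\,r_n+r_n^2\le\sigma r_n+r_n^2 .$$

Compared with [16, Theorem 1], the logarithm caused by dependence disappears and the leading term gains the factor $\sigma$. The noise need not be centered, independent or sub-Gaussian. For bounded i.i.d. data, the bound has the form of the optimistic rates of [18].

The next theorem is our main upper bound.

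**Theorem 2.** *Let $d\ge5$.*

*(a) Under (A1)–(A5),*
$$\mathbb E\,\mathcal E(\widetilde M_{a_T})\lesssim\psi:=b(a_T\vee h).$$

*(b) Under (A1)–(A4) alone, $\mathbb EL(\widetilde M_{a_n})-L(M^*)\lesssim b(a_n)$, where $a_n$ is given by (5) with $n$ in place of $T$.*

*For $d=4$, both bounds hold with an additional factor $\log^2(eT)$.*

Explicitly,
$$\psi\asymp\Big(\frac\tau T\Big)^{4/d}+\min\Big\{\sigma^2\Big(\frac\tau T\Big)^{1/d},\ \sigma\Big(\frac\tau T\Big)^{2/d}\Big\}+
\begin{cases}
T^{-4/d},&\sigma\le T^{-2/d},\\
(\sigma^2/T)^{4/(d+4)},&T^{-2/d}\le\sigma\le T^{-3/(2d+2)},\\
\sigma^2(\sigma^2T)^{-1/(d-2)},&T^{-3/(2d+2)}\le\sigma\le T^{-1/d},\\
\sigma T^{-2/d},&T^{-1/d}\le\sigma\le1 .
\end{cases}$$
Up to logarithms, the first two cases are the squares of the Hausdorff rates in [1, 15].

Dependence does not affect the order of $\psi$ while $\tau\le Ta_T^d$. This threshold is a positive power of $T$ whenever $\sigma=T^{-s}$ with $1/d<s<2/d$. For instance, take $d=5$, $\sigma=T^{-1/4}$ and $\tau\asymp T^{1/6}$. The bound of [16] is then $T^{-1/3}$ up to a logarithm, Theorem 1 gives $T^{-7/12}$, and Theorem 2 gives $T^{-2/3}$.

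Theorems 1 and 2(a) have matching lower bounds.

**Theorem 3.** *Suppose that $R\ge2\kappa$ and that $V$ exceeds the volume of the $d$-sphere of radius $\kappa$. Let $1\le\tau\le T$ and $0\le\sigma\le1$. The infima below are over all estimators with values in $\mathscr M$.*

*(a) Let $d\ge4$, and let $p_0$ be small enough and $p_1$ large enough in terms of $d,\kappa,R,V$. Then*
$$\inf_{\check M}\ \sup_{\text{(A1)–(A5)}}\mathbb E\,\mathcal E(\check M)\gtrsim\psi,$$
*even if $\|\varepsilon_t\|\le\sigma$ is required almost surely.*

*(b) If $d\ne4$, then*
$$\inf_{\check M}\ \sup_{\text{(A1)–(A3)}}\mathbb E\,\mathcal E(\check M)\gtrsim\sigma r_n+r_n^2 .$$

Thus the minimax rate is $\psi$ under (A1)–(A5) for $d\ge5$, and $\sigma r_n+r_n^2$ under (A1)–(A3) for $d\ne4$.

Some questions remain. There is a logarithmic gap at $d=4$, and we do not determine the rate under (A1)–(A5) for $d\le3$. The lower bounds use noise whose law depends on the state, so faster rates may be possible for noise independent of the chain. As in [16], the constants depend on $D$ through (3), and the estimators are not computationally efficient.

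## 5 Proofs

### 5.1 Proof of Theorem 1

An *array* is a family $\phi=(\phi_t)_{t\le T}$ of measurable functions of $(x,y)$ with $\mathbb E\phi_t^2(X_t,Y_t)<\infty$. Operations on arrays are pointwise. Put
$$P_T\phi=\frac1T\sum_t\phi_t(X_t,Y_t),\qquad\bar P_T\phi=\frac1T\sum_t\mathbb E[\phi_t(X_t,Y_t)\mid X_t],\qquad P\phi=\mathbb EP_T\phi .$$
If an array is indexed by a random manifold, these functionals are computed for a fixed manifold and then evaluated at the random one. We use two triples:
$$(\mathbb G,Q,m)=(P_T-P,\ P_T+P,\ n)\quad\text{or}\quad(P_T-\bar P_T,\ P_T+\bar P_T,\ T).\tag{7}$$

**Lemma 1.** *There is an absolute constant $C$ such that, for either triple and every array,*
$$\mathbb E\exp\{m(\mathbb G\phi-C\,Q\phi^2)\}\le1 .$$

For $M\in\mathscr M$, let $M_j$ be a nearest element of $\mathcal N_j$, with ties broken by a fixed order.

**Lemma 2.** *Let $\phi^M$, $F^M$ and $\phi^M_j$, $0\le j\le J$, be arrays. Suppose that $\phi_j^M$ depends on $M$ only through $M_j$, and that $|\phi^M-\phi_j^M|\lesssim u_jF^M$. Then, for either triple and every random $M\in\mathscr M$,*
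$$\mathbb E|\mathbb G(\phi^M-\phi^M_0)|\lesssim\Big(u_J+m^{-1/2}\sum_{j=0}^Ju_j^{1-d/4}\Big)\big(\mathbb E\,Q(F^M)^2\big)^{1/2}.$$
*The first term $u_J$ may be omitted if $M$ takes values in $\mathcal N_J$.*

Appendix B proves both lemmas. For $m=n$ and $J=I(h)$, the first bracket is $O(r_n)$.

Let $\ell_M=d^2(y,M)$. We approximate it from below by $\ell_{M,j}=(d(y,M_j)-u_j)_+^2$. Since $|d(y,M)-d(y,M_j)|\le u_j$,
$$0\le\ell_M-\ell_{M,j}\le4u_j\sqrt{\ell_M}.\tag{8}$$
The array $\ell_0:=\ell_{M,0}$ does not depend on $M$. Lemma 2 gives, for every random $M$,
$$\mathbb E|(P_T-P)(\ell_M-\ell_0)|\lesssim r_n\big(\mathbb EL_T(M)+\mathbb EL(M)\big)^{1/2}.\tag{9}$$

Fix $M^\circ$ with $\mathcal E(M^\circ)\le r_n^2$. By (2),
$$\mathcal E(\widehat M)\le2r_n^2+(P-P_T)(\ell_{\widehat M}-\ell_{M^\circ}),\qquad\mathbb EL_T(\widehat M)\le L^\circ+2r_n^2 .$$
Apply (9) to $\widehat M$ and to $M^\circ$. The finite number $x=\mathbb E\,\mathcal E(\widehat M)$ satisfies $x\lesssim r_n(L^\circ+x+r_n^2)^{1/2}$. Solving for $x$ proves the theorem. $\square$

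### 5.2 Proof of Theorem 2

Introduce two arrays that depend only on the hidden state:
$$f_M(x)=d(x,M),\qquad q_{M,t}(x)=\mathbb E[d^2(x+\varepsilon_t,M)\mid X_t=x]-f_M^2(x).$$
The triangle inequality gives
$$|q_M|\le2\sigma f_M+\sigma^2 .\tag{10}$$
The fluctuation of the risk splits as
$$(P_T-P)\ell_M=(P_T-\bar P_T)\ell_M+(P_T-P)f_M^2+(P_T-P)q_M .\tag{11}$$
The first term is a martingale and is not affected by $\tau$. The other two are controlled through the following lemmas, proved in Appendix C.

**Lemma 3.** *Assume (A1) and (A4). There is a constant $u_*\in(0,R)$ such that $d_H(M,M')\le u\le u_*$ implies*
$$|q_M-q_{M'}|\lesssim u\Big(f_M+\sigma\wedge\frac{\sigma^2}{\sqrt u}\Big).$$

**Lemma 4.** *Assume (A1), (A4) and (A5). Then $Pf_M^2\lesssim\mathcal E(M)+\sigma^{8/3}$ for every $M\in\mathscr M$.*

Write $\mu(a)=b(a)/a^2=a^2+\sigma\wedge(\sigma^2/a)$. Considering $a\ge\sigma^{2/3}$ and $a<\sigma^{2/3}$ separately, we get
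$$\sigma^{4/3}\le\mu(a)\quad\text{for all }a>0 .\tag{12}$$
We first prove (a) for $d\ge5$. Let $a=a_T$ and $I=I(a)$.

**Step 1: approximation.** For every $M\in\mathscr M$,
$$L(M_I)-L(M)\lesssim a^2Pf_M+b(a).\tag{13}$$
If $u_I\le u_*$, this follows from Lemma 3 and $|f_M^2-f_{M_I}^2|\le u_I(2f_M+u_I)$. Otherwise $b(a)\gtrsim1$, and (13) holds because $L$ is bounded.

Choose $M^\circ$ with $\mathcal E(M^\circ)\le a^4$. By Lemma 4 and (12), $Pf_{M^\circ}\lesssim\mu(a)$. Hence $M'=M^\circ_I\in\mathcal N_I$ satisfies $\mathcal E(M')\lesssim b(a)$.

**Step 2: the hidden chain.** Let $M$ be any random element of $\mathcal N_I$, and put $\Theta^2=\mathbb E\,\mathcal E(M)+\mu(h)^2$. Apply Lemma 2 to $f_M^2$, with $J=I(h)$ and the approximations $(f_{M_j}-u_j)_+^2$. These obey the analogue of (8) and vanish for $j=0$. Thus
$$\mathbb E|(P_T-P)f_M^2|\lesssim h^2\big(\mathbb E(P_T+P)f_M^2\big)^{1/2}.$$
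By Lemma 4 and (12), $\mathbb EPf_M^2\lesssim\Theta^2$. Also $h^2\le\Theta$. It follows that
$$\mathbb E(P_T+P)f_M^2\lesssim\Theta^2,\qquad\mathbb E|(P_T-P)f_M^2|\lesssim h^2\Theta .\tag{14}$$

Next, approximate $q_M$ by $q_{M_j}$ when $u_j\le u_*$, and by zero when $u_j>u_*$. For $j\le I(h)$ we have $u_j\gtrsim h^2$. The error is therefore $O(u_j(f_M+\mu(h)))$, by Lemma 3 in the first case and by (10) in the second. Lemma 2 and (14) give
$$\mathbb E|(P_T-P)q_M|\lesssim h^2\Theta .\tag{15}$$

**Step 3: the noise.** Let $\varrho=a^{2-d/2}T^{-1/2}$. Since $a\ge T^{-1/d}$, we have $\varrho\le T^{-2/d}\le h^2$. From $\ell_M\le2f_M^2+2\|y-x\|^2$ and (14),
$$\mathbb E(P_T+\bar P_T)\ell_M\lesssim\Theta^2+\sigma^2 .$$
Use Lemma 2 with the second triple, $J=I$, and the approximations (8). The term $u_J$ is absent because $M\in\mathcal N_I$. Together with (6), this gives
$$\mathbb E|(P_T-\bar P_T)(\ell_M-\ell_0)|\lesssim\varrho(\sigma+\Theta)\le b(a)+h^2\Theta .\tag{16}$$

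**Step 4: conclusion.** By (4),
$$\mathcal E(\widetilde M_a)\le\mathcal E(M')+(P-P_T)(\ell_{\widetilde M_a}-\ell_{M'}).$$
Apply (11) and (14)–(16) to both manifolds. The terms containing $\ell_0$ cancel. Since $h^2\mu(h)=b(h)$, the number $x=\mathbb E\,\mathcal E(\widetilde M_a)$ satisfies
$$x\lesssim b(a)+b(h)+h^2\sqrt{b(a)}+h^2\sqrt x .$$
As $h^4\le b(h)$, we obtain $x\lesssim b(a)+b(h)\le2\psi$.

For (b), let $a=a_n$, $M'=M^*_{I(a)}$ and $\varrho=a^{2-d/2}n^{-1/2}\le a^2$. Inequality (13) does not use (A5), and $f_{M^*}=0$. Hence $L(M')\le L(M^*)+Cb(a)\lesssim\sigma^2+a^4$. Put $y=\mathbb EL(\widetilde M_a)$, and note that $\mathbb EL_T(\widetilde M_a)\le L(M')$. Lemma 2 on the net, with the first triple, gives $y-L(M')\lesssim\varrho\,(y+L(M'))^{1/2}$. By (6) with $n$ in place of $T$,
$$y-L(M')\lesssim\varrho\sqrt{L(M')}+\varrho^2\lesssim\varrho\sigma+a^4\lesssim b(a).$$

For $d=4$, each application of Lemma 2 costs an additional factor $O(\Lambda)$, where $\Lambda=\log(eT)$. The same steps, with $\Theta^2=\mathbb E\,\mathcal E(M)+\Lambda^2\mu(h)^2$, give both bounds multiplied by $\Lambda^2$. $\square$

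### 5.3 Proof of Theorem 3

We normalize $R=1$. All noise levels below are small constant multiples of $\sigma$, so this dilation affects only constants. Put $\alpha=\eta\sigma$, where $\eta>0$ is a sufficiently small constant.

**Step 1: a base manifold.** Choose $\kappa'>\kappa$ close to $\kappa$. Take a smooth convex body $\mathcal K\subset\mathbb R^{d+1}\subseteq\mathbb R^D$ of small diameter that lies in $B(0,1-\kappa')$ and coincides with that ball of $\mathbb R^{d+1}$ near $(1-\kappa')e_1$. Let $S$ be the boundary of the $\kappa'$-neighborhood of $\mathcal K$ in $\mathbb R^{d+1}$.

Then $S\subset B(0,1)$ has reach at least $\kappa'$. Its volume is below $V$, by monotonicity of the surface area of convex bodies. It contains a cap of the unit $d$-sphere. Put $p=1/\mathrm{Vol}(S)$. We require $p_0\le p/2$ and $p_1\ge2p$.

Identify $\mathbb R^{d+1}$ with $\mathbb C\times\mathbb R^{d-1}$ and parametrize the cap by
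$$\Phi(w)=\big(\sqrt{1-\|z\|^2}\,e^{i\vartheta},\,z\big),\qquad w=(\vartheta,z)\in\mathbb R^d .$$
This chart preserves volume. Fix a cube $\Omega$ centered at zero such that $\Phi(4\Omega)\subset S$ and $\|w\|\le1/2$ on $4\Omega$.

For a smooth $\zeta\ge0$ supported in $2\Omega$, obtain $S_\zeta$ from $S$ by moving $\Phi(w)$ to $(1-\zeta(w))\Phi(w)$. This map extends to a diffeomorphism of $\mathbb R^D$ within $O(\|\zeta\|_{C^2})$ of the identity in $C^2$. By fact (G5) of Appendix A, $S_\zeta\in\mathscr M$ whenever $\|\zeta\|_{C^2}$ is below a small constant.

The *lazy chain* with law $\pi$ starts from $\pi$. At each step it redraws its state from $\pi$ with probability $1/\tau$ and otherwise stays in place. It satisfies (A2), and its expected number of draws is at most $2n$.

Let $\bar a=a_T\vee h$ and $a=c_*\bar a$, with a small constant $c_*$ chosen separately in Steps 2 and 3. Place $N\asymp a^{-d}$ disjoint cubes $\Omega_j=w_j+[-a,a]^d$ in $\Omega$. The models will be indexed by $\omega$, drawn uniformly from $\{-1,1\}^N$. Two indices are *neighbors* if they differ in one coordinate.

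We define a chain $X^0$ with uniform marginals on $S$.

* If $\bar a=h$, it is the lazy chain. The sign $\omega_j$ will affect an observation only when $X_t^0\in\Phi(\Omega_j)$. By coupling, the laws of the data at neighboring indices are within $Cna^d=Cc_*^d$ in total variation.
* If $\bar a>h$, the states are independent. In this case (5) gives
$$Ta^{d+4}/\sigma^2\le c_*^{d+4},\qquad T\sigma^2a^{d-2}\le c_*^{d-2}.\tag{17}$$

**Step 2: part (a) when $\bar a^3\ge K\sigma^2$.** The constant $K\ge1$ is chosen at the end of this step. Fix a smooth $0\le\chi\le1$ supported in $(-1,1)^d$ and equal to one on $[-1/2,1/2]^d$. For a small constant $\gamma$, let
$$\zeta_\omega(w)=\gamma a^2\sum_j\frac{1+\omega_j}2\,\chi\Big(\frac{w-w_j}a\Big).$$
Take $M^*=S_{\zeta_\omega}$, and let $X_t$ be the image of $X_t^0$ on it. Put $\varepsilon_t=\alpha Z_tX_t^0$, where the $Z_t$ are independent of the chain and of each other, with density $\cos^2(\pi z/2)$ on $[-1,1]$. Conditions (A1)–(A5) hold.

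Given $X_t^0=\Phi(w)$, we observe $(1-\zeta_\omega(w)+\alpha Z_t)\Phi(w)$. The square root of the density of $Z_t$ is Lipschitz. In the independent case, the squared Hellinger distance between neighbors is therefore $O(Ta^{d+4}/\sigma^2)$. By (17) and Step 1, neighbors are within $1/2$ in total variation in both cases, once $c_*$ is small.

**Lemma 5.** *Let $\Omega_j'=w_j+[-a/2,a/2]^d$. If $a$ is below a constant, then every $M\in\mathscr M$ satisfies*
$$\int_{\Omega'_j}\big[d^2(\Phi(w),M)+d^2((1-\gamma a^2)\Phi(w),M)\big]dw\gtrsim a^{d+4}.$$

Appendix D proves this lemma and the next. Assouad's argument [19], which sums the two-point testing bounds over the $N$ cells, now gives $\max_\omega\mathbb E_\omega Pf_{\check M}^2\gtrsim a^4$. By Lemma 4,
$$\max_\omega\mathbb E_\omega\mathcal E(\check M)\ge c\bar a^4-C\sigma^{8/3}\ge(c-CK^{-4/3})\bar a^4 .$$
The constants do not depend on $K$. We fix $K$ large and conclude, since $\psi\le2\bar a^4$.

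**Step 3: part (a) when $\bar a^3<K\sigma^2$.** Here $M^*=S$ and $X=X^0$ are fixed, and only the noise depends on $\omega$. Put
$$\varsigma=1\wedge(\alpha/a),\qquad\Gamma=\alpha a^2\varsigma=\alpha a(\alpha\wedge a).$$
For every $a'\le\bar a$ we have $a'^4\le K\sigma a'(\sigma\wedge a')$. Hence $a^4\le K\eta^{-2}\Gamma$ for every $c_*\le1$, and $\Gamma\asymp\psi$ once $c_*$ is fixed.

*The noise.* Fix a smooth nonzero $\varphi$ that is supported in $(-1,1)^d$, satisfies $|\varphi|\le1/2$, and is orthogonal to all affine functions. Put $\varphi_j=\varphi((\cdot-w_j)/a)$ and $\xi_\omega=\sum_j\omega_j\varphi_j$. With $C_0$ from Lemma 6 below, let
$$\lambda_0=\alpha^2/4,\qquad s=\alpha/(2\sqrt{C_0}),\qquad\lambda_\pm=\lambda_0\pm s .$$
The noise vanishes outside $\Phi(2\Omega)$. At $x=\Phi(w)$ with $w\in2\Omega$, draw a fresh sign $\theta$ with mean $\xi_\omega(w)$. Then let $Y$ be uniform on the three points
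$$y_1=(1+\lambda_+)\Phi(w+\theta\alpha e_1),\qquad y_2=(1+\lambda_-)\Phi(w-\theta\alpha e_1),\qquad y_3=3x-y_1-y_2 .$$
This noise is centered and bounded by $C\alpha\le\sigma$.

The inner products $\langle\Phi(w\pm\alpha e_1),x\rangle$ are equal and lie in $[1-\alpha^2/2,\,1-\alpha^2/4]$. It follows that $1\le\langle y_3,x\rangle\le\|y_3\|\le1+C\alpha^2$. Since every $M\in\mathscr M$ lies in the unit ball,
$$d(y_3,M)\ge\|y_3\|-1=d(y_3,S).\tag{18}$$

When $w$ carries Lebesgue measure on $2\Omega$, the points $w\pm\theta\alpha e_1$ have densities $k\pm\Delta_\omega$. Here $\Delta_\omega=\sum_j\omega_j\Delta_j$ and
$$k=\tfrac12\big[\mathbf 1_{2\Omega}(\cdot-\alpha e_1)+\mathbf 1_{2\Omega}(\cdot+\alpha e_1)\big],\qquad\Delta_j=\tfrac12\big[\varphi_j(\cdot-\alpha e_1)-\varphi_j(\cdot+\alpha e_1)\big].$$
The function $\Delta_j$ is supported in $E_j=(\Omega_j+\alpha e_1)\cup(\Omega_j-\alpha e_1)$. The sets $E_j$ cover each point at most twice and lie in $\frac32\Omega$, where $k=1$. Also,
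$$\|\nabla^i\Delta_j\|_\infty\lesssim\varsigma a^{-i}\quad(i=0,1,2),\qquad\int\Delta_j^2\gtrsim\varsigma^2a^d .\tag{19}$$
For the last bound, note that $\|\varphi(\cdot-te_1)-\varphi(\cdot+te_1)\|_{L_2}$ is continuous and positive for $t>0$, of order $t$ near zero, and constant for $t\ge1$.

*The signs are hard to detect.* The complex coordinate of $y_3$ is that of $x$ multiplied by
$$3-2(1+\lambda_0)\cos\alpha-2is\theta\sin\alpha .$$
Its other coordinates are $(1-2\lambda_0)z$. Thus each of the three points has the form $y_l=\Psi_l(w+\theta\alpha_le_1)$, where $|\alpha_l|\le\alpha$ and neither $\alpha_l$ nor $\Psi_l$ depends on $w$, $\theta$ or $\omega$.

Flipping $\omega_j$ changes the density of $w+\theta\alpha_le_1$ by $O(\alpha/a)$, on a set of volume $O(a^d)$ where that density is at least $1/2$. One observation therefore contributes $O(\sigma^2a^{d-2})$ to the Kullback–Leibler divergence between neighbors. By (17) and Step 1, for either chain, neighbors are within some $\delta(c_*)$ in total variation, with $\delta(c_*)\to0$ as $c_*\to0$.

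Let $\bar\omega_j=\mathbb E[\omega_j\mid Y_1,\dots,Y_T]$. The mean $\mathbb E|\bar\omega_j|$ is the total variation between the laws of the data given $\omega_j=1$ and given $\omega_j=-1$. Hence
$$\mathbb E|\bar\omega_j|\le\delta(c_*).\tag{20}$$

*No estimator gains much over $S$.* A manifold might gain by tilting, without knowing any signs. The next lemma rules this out: to tilt near the unit sphere, it has to move inward. For $M\in\mathscr M$ and $w\in3\Omega$, put $f(w)=d(\Phi(w),M)$. Let $\pi_M$ denote the nearest point map. Define the depth $g(w)=1-\langle\pi_M(\Phi(w)),\Phi(w)\rangle$ if $f(w)\le\kappa/4$, and $g(w)=0$ otherwise. Then $0\le g\le f$.

**Lemma 6.** *(i) There is a constant $C_0\ge1$ such that, for $|\lambda|\le\kappa/16$,*
$$d^2((1+\lambda)\Phi(w),M)\ge\lambda^2+\tfrac12f^2(w)+(2\lambda-C_0\lambda^2)g(w).$$

*(ii) If $E\subset3\Omega$ has diameter $O(a)$ and $a$ is below a constant, there is an affine function $A$ with $|g-A|\lesssim a^2+f^2$ on $E$.*

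Put $A_\pm=2\lambda_\pm-C_0\lambda_\pm^2$. For small $\eta$,
$$A_++A_-=\frac{\alpha^2}2-\frac{C_0\alpha^4}8\ge0,\qquad A_+-A_-=4s(1-C_0\lambda_0)\in[0,4s].$$
Observations without noise, and the points $y_3$, contribute nonnegative amounts to $L_\omega(M)-L_\omega(S)$, by (18). Lemma 6(i) applied to $y_1$ and $y_2$ therefore gives
$$L_\omega(M)-L_\omega(S)\ge\frac p3\Big[\int kf^2+(A_+-A_-)\sum_j\omega_j\int\Delta_jg\Big].\tag{21}$$
Each translate of $\varphi_j$ is orthogonal to affine functions. Apply Lemma 6(ii) to $E_j$ if $\alpha<a$, and to its two cubes separately if $\alpha\ge a$. With (19), we get
$$\Big|\int\Delta_jg\Big|\lesssim\varsigma\int_{E_j}(a^2+f^2).$$
Now set $M=\check M$ in (21) and condition on the data, which replaces $\omega_j$ by $\bar\omega_j$. Since $s$ is small, $\int kf^2$ absorbs the terms containing $f^2$. By (20),
$$\mathbb E[L_\omega(\check M)-L_\omega(S)]\ge-C\delta(c_*)\Gamma .\tag{22}$$

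*A manifold adapted to the signs does gain.* Fix a smooth $\chi_0\ge0$ supported in $2\Omega$ and equal to one on $\frac32\Omega$. Let
$$\zeta=\gamma'a^2\big(C_1\chi_0-\Delta_\omega/\varsigma\big).$$
By (19), $\zeta\ge0$ for a large constant $C_1$, and $S_\zeta\in\mathscr M$ for a small constant $\gamma'$. We have
$$d((1+\lambda)\Phi(w),S_\zeta)\le|\lambda+\zeta(w)|,\qquad d(y_3,S_\zeta)\le d(y_3,S)+\|\zeta\|_\infty .$$
Consequently,
$$L_\omega(S_\zeta)-L_\omega(S)\le\frac{4ps}3\int\Delta_\omega\zeta+C\big(\alpha^2\|\zeta\|_\infty+\|\zeta\|_\infty^2\big).$$
Here $\int\Delta_\omega\chi_0=0$, and $\mathbb E\int\Delta_\omega^2=\sum_j\int\Delta_j^2\gtrsim\varsigma^2$. Also $\alpha^2a^2=(\alpha\vee a)\Gamma$. Hence
$$\mathbb E[L_\omega(S_\zeta)-L_\omega(S)]\le\gamma'\Gamma\big(-c+C(\alpha\vee a)+C\gamma'K\eta^{-2}\big)\le-\frac c2\gamma'\Gamma,\tag{23}$$
provided $\eta$, $\gamma'$ and $c_*$ are small.

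The constants are fixed in the order $\eta$, $K$, $\gamma'$, $c_*$. The last choice makes $\delta(c_*)$ small compared with $\gamma'$. Subtracting (23) from (22) gives $\mathbb E\,\mathcal E(\check M)\gtrsim\Gamma\asymp\psi$, which proves (a).

**Step 4: part (b) for $d\ge5$.** Part (a) with zero noise gives the bound $h^4=r_n^2$. So assume $\sigma\ge h^2$. Repeat Step 3 with the lazy chain, $a=c_*h$, and the uncentered observation
$$Y=(1+\lambda_0+\theta s)\Phi(w),\qquad w\in2\Omega .$$
Now $k=\mathbf 1_{2\Omega}$, $\Delta_j=\varphi_j$, $E_j=\Omega_j$, $\varsigma=1$ and $\Gamma=\alpha a^2$. The factor $p/3$ becomes $p/2$, and there is no third point. Relations (19)–(22) hold as before. So does (23), because $a^4\le\Gamma/\eta$ and $\alpha^2a^2=\alpha\Gamma$. The resulting bound is $c\sigma h^2=c\sigma r_n$.

**Step 5: part (b) for $d\le3$.** Let $r=\kappa/4$, and let $\mathcal U$ be the uniform law on $\Sigma=\{y\in\mathbb R^D:\|y\|=r\}$. For every $M\in\mathscr M$, some point of $\Sigma$ is at distance at least $r$ from $M$. This is clear if $d(0,M)\ge2r$. Otherwise, move from zero a distance $r$ away from $M$ along a normal at $\pi_M(0)$. By Lipschitz continuity, $\int d^2(y,M)\,d\mathcal U\gtrsim1$.

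Draw $y$ from $\mathcal U$ and observe, without noise, the lazy chain with law $(1-\beta)\delta_0+\beta\delta_y$, where $\beta=1/(4n)$. A $d$-sphere of radius $\kappa$ through $0$ and $y$ belongs to $\mathscr M$. With probability at least $1/2$, independently of $y$, all observations are zero. Thus $\mathbb E\,\mathcal E(\check M)\gtrsim1/n$.

It remains to treat $\sigma^2\ge1/n$. Let $\beta=\eta\sigma^2$, and let $M^*$ be a $d$-sphere of radius $\kappa$ through zero. Fix a Borel isomorphism $F:M^*\to\{0\}\cup\Sigma$ with $F(0)=0$, and set $Y_t=F(X_t)$. In this way (A1)–(A3) allow $(Y_t)$ to be the lazy chain with any law
$$(1-\beta)\delta_0+\beta(1+\lambda\varphi)\,\mathcal U,\qquad|\varphi|\le1,\quad\int\varphi\,d\mathcal U=0,\quad|\lambda|\le\tfrac12 .$$
Denote its risk by $L_\lambda$. The risk $L_0$ is invariant under rotations, and $\inf L_0\le\beta r^2$.

Take $M'$ with $L_0(M')\le\inf L_0+\epsilon$, where $\epsilon>0$ is arbitrarily small. Then $d(0,M')<r$. The manifold $M'$ is connected, and its curvature bound prevents it from lying in $B(0,r)$. So it meets $\Sigma$. Rotate it to a manifold $M''$ passing through a point of $\Sigma$ at distance at least $r$ from $M'$. On $\Sigma$, put
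$$\varphi=\big(d^2(\cdot,M')-d^2(\cdot,M'')\big)/(4r^2).$$
This function has mean zero, is bounded by one, is Lipschitz, and is at least $1/4$ somewhere. Hence $\int\varphi^2d\mathcal U\gtrsim1$. For every $M\in\mathscr M$,
$$\mathcal E_\lambda(M)+\mathcal E_{-\lambda}(M)\ge2L_0(M)-L_\lambda(M'')-L_{-\lambda}(M')\ge4r^2\beta\lambda\int\varphi^2d\mathcal U-2\epsilon .$$
The Kullback–Leibler divergence between the two trajectory laws is $O(n\beta\lambda^2)$. With $\lambda=c/(\sigma\sqrt n)$, the two-point testing bound gives a risk of order at least $\beta\lambda\asymp\sigma/\sqrt n$. $\square$

## References

1. E. Aamari and C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. *Ann. Statist.* 47, 2019.
2. B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.* 18, 2008.
3. L. Birgé and P. Massart. Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields* 97, 1993.
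4. J.-D. Boissonnat, A. Lieutier and M. Wintraecken. The reach, metric distortion, geodesic convexity and the variation of tangent spaces. *J. Appl. Comput. Topol.* 3, 2019.
5. N. Deb and D. Mukherjee. Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv:2401.08978.
6. T. Duchamp and W. Stuetzle. Extremal properties of principal curves in the plane. *Ann. Statist.* 24, 1996.
7. H. Federer. Curvature measures. *Trans. Amer. Math. Soc.* 93, 1959.
8. C. Fefferman, S. Mitter and H. Narayanan. Testing the manifold hypothesis. *J. Amer. Math. Soc.* 29, 2016.
9. C. Genovese, M. Perone-Pacifico, I. Verdinelli and L. Wasserman. Minimax manifold estimation. *J. Mach. Learn. Res.* 13, 2012.
10. S. Gerber. Saddlepoints in unsupervised least squares. arXiv:2104.05000.
11. B. Jiang, Q. Sun and J. Fan. Bernstein's inequality for general Markov chains. arXiv:1805.10721.
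12. R. Li and Z. Yao. Curvature-driven manifold fitting under unbounded isotropic noise. arXiv:2601.10133.
13. H. Narayanan and S. Mitter. Sample complexity of testing the manifold hypothesis. *NIPS*, 2010.
14. P. Niyogi, S. Smale and S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete Comput. Geom.* 39, 2008.
15. N. Puchkin and V. Spokoiny. Structure-adaptive manifold estimation. arXiv:1906.05014.
16. N. Puchkin, A. Timofeev and V. Spokoiny. Manifold-based time series forecasting. arXiv:2012.08244.
17. P.-M. Samson. Concentration of measure inequalities for Markov chains and Φ-mixing processes. *Ann. Probab.* 28, 2000.
18. N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. *NIPS*, 2010.
19. A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
20. I. Ziemann and S. Tu. Learning with little mixing. arXiv:2206.08269.
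21. I. Ziemann, S. Tu, G. Pappas and N. Matni. Sharp rates in dependent learning theory: avoiding sample size deflation for the square loss. arXiv:2402.05928.
22. *Manifold fitting by log-density ridges under Gaussian noise.* arXiv:2612.35270.

## A Technical tools

Let $M\in\mathscr M$ and $d(y,M)\le\kappa/2$. Put $v_M(y)=y-\pi_M(y)$, and let $\mathbf N_M(y)$ be the orthogonal projector onto the normal space at $\pi_M(y)$. We use the following known facts.

* **(G1)** For $x,x'\in M$, $\|\mathbf N_M(x)(x'-x)\|\le\|x'-x\|^2/(2\kappa)$ [7, Theorem 4.18].
* **(G2)** For $x,x'\in M$, $\|\mathbf N_M(x)-\mathbf N_M(x')\|\lesssim\|x-x'\|$ [4].
* **(G3)** Within distance $\kappa/2$ of $M$, the map $\pi_M$ is 2-Lipschitz, $\mathbf N_Mv_M=v_M$, and $\nabla d^2(\cdot,M)=2v_M$ [7, Theorem 4.8].
* **(G4)** There is a constant $r_0\le\kappa/4$ with the following property. For $x\in M$ and $r\le r_0$, the projection of $(M\cap B(x,r))-x$ onto the tangent space at $x$ is injective with 2-Lipschitz inverse, and its image contains the ball of radius $r/2$ about zero. In particular, $\mathrm{Vol}(M\cap B(x,r))\asymp r^d$. See [14, Section 5] and the local graph representation in [8].
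* **(G5)** Let $F$ be a diffeomorphism of $\mathbb R^D$, and let $F$, $F^{-1}$ and $DF$ have Lipschitz constants $L_1$, $L_2$ and $L_3$. Then $\mathrm{reach}(F(M))\ge L_2^{-2}(L_1/\mathrm{reach}(M)+L_3)^{-1}$ [7, Theorem 4.19].

**Lemma 7.** *If $y$ and $y+e$ are within $\kappa/2$ of $M$, then*
$$\|v_M(y+e)-v_M(y)-\mathbf N_M(y)e\|\lesssim\|e\|\big(d(y,M)+\|e\|\big).\tag{24}$$
*If $d(y,M)\le\kappa/4$, then for every $e\in\mathbb R^D$,*
$$\big|d^2(y+e,M)-d^2(y,M)-2\langle v_M(y),e\rangle-\|\mathbf N_M(y)e\|^2\big|\lesssim\|e\|^2\big(d(y,M)+\|e\|\big).\tag{25}$$

*Proof.* By (G2) and (G3),
$$v_M(y+e)=\mathbf N_M(y)v_M(y+e)+O\big(\|e\|\,d(y+e,M)\big).$$
The first term on the right equals $v_M(y)+\mathbf N_M(y)e+\mathbf N_M(y)(\pi_M(y)-\pi_M(y+e))$. The last summand is $O(\|e\|^2)$ by (G1) and (G3). This proves (24).

For $\|e\|\le\kappa/4$, insert (24) in
$$d^2(y+e,M)-d^2(y,M)=2\int_0^1\langle v_M(y+te),e\rangle\,dt$$
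to get (25). For larger $e$, the left side of (25) is $O(\|e\|^2)$, hence $O(\|e\|^3)$. $\square$

**Lemma 8.** *After decreasing $r_0$ if necessary, the following holds. Let $M,M'\in\mathscr M$, $x\in M'$, $d(x,M)\le\kappa/4$ and $0<r\le r_0$. Then*
$$\|\mathbf N_M(x)-\mathbf N_{M'}(x)\|\lesssim r+r^{-d-1}\int_{M'\cap B(x,r)}d(z,M)\,dz .$$

*Proof.* Let $\mathbf\Pi=\mathbf I-\mathbf N_{M'}(x)$ and $f=d(x,M)$. For $z\in M'\cap B(x,r)$ and $w=\mathbf\Pi(z-x)$, (24) and (G1) give
$$v_M(z)=v_M(x)+\mathbf N_M(x)w+O(rf+r^2).$$
By (G4), these $w$ cover the tangent ball of radius $r/2$. By the symmetry $w\mapsto-w$, the average of $\|v_M(x)+\mathbf N_M(x)w\|$ over that ball is at least $c(f+r\|\mathbf N_M(x)\mathbf\Pi\|)$. Projection does not increase volume, so
$$f+r\|\mathbf N_M(x)\mathbf\Pi\|\lesssim r^{-d}\int_{M'\cap B(x,r)}d(z,M)\,dz+rf+r^2 .$$
For small $r_0$, the left side absorbs $rf$. The two tangent spaces have equal dimension, so $\|\mathbf N_M(x)\mathbf\Pi\|=\|\mathbf N_M(x)-\mathbf N_{M'}(x)\|$. $\square$

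## B Proofs related to Theorem 1

### B.1 Proof of Lemma 1

The lemma is a self-normalized inequality in the spirit of [2]. We derive it from a Bernstein bound for Markov chains of a known type [11, 17], for which we include a short proof.

*A contracting chain.* Let $Z_1,\dots,Z_l$ be a Markov chain whose transition operators $\mathsf K_i$ satisfy $\|\mathsf K_i(z,\cdot)-\mathsf K_i(z',\cdot)\|_{TV}\le1/8$. Suppose that $|g_i|\le1/10$ and $\mathbb Eg_i(Z_i)=0$. We claim that
$$\log\mathbb E\exp\sum_ig_i(Z_i)\le8\sum_i\mathbb Eg_i^2(Z_i).\tag{26}$$

Define $w_l=g_l$ and $w_i=g_i+\log\mathsf K_ie^{w_{i+1}}$, and write $w_i=g_i+\mathsf K_iw_{i+1}+\rho_i$. If the oscillation of $w_{i+1}$ is at most $1/4$, then Jensen's inequality and the bound $e^x\le1+x+x^2$ for $|x|\le1$ give
$$0\le\rho_i\le\mathrm{Var}\big(w_{i+1}(Z_{i+1})\mid Z_i\big)\le1/64 .$$
The oscillation of $w_i$ is then at most $1/5+1/32+1/64<1/4$. By induction, these bounds hold for all $i$.

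Let $s_i^2=\mathrm{Var}\,w_i(Z_i)$. Then $\mathbb E\rho_i\le s_{i+1}^2$ and $\mathbb E\rho_i^2\le s_{i+1}^2/64$. For any bounded $w$, the Cauchy–Schwarz inequality gives
$$|\mathsf K_iw(z)-\mathsf K_iw(z')|^2\le\tfrac14\big(\mathsf K_iw^2(z)+\mathsf K_iw^2(z')\big).$$
Apply this to the centered $w_{i+1}$ and two independent copies of $Z_i$ to get $\mathrm{Var}\,\mathsf K_iw_{i+1}(Z_i)\le s_{i+1}^2/4$. Therefore
$$s_i\le(\mathbb Eg_i^2)^{1/2}+\tfrac58s_{i+1},\qquad\text{and so}\qquad\sum_is_i^2\le(8/3)^2\sum_i\mathbb Eg_i^2 .$$
The left side of (26) equals $\log\mathbb Ee^{w_1}$, which is at most $\mathbb Ew_1+s_1^2=\sum_{i<l}\mathbb E\rho_i+s_1^2\le\sum_is_i^2$. This proves (26).

Now split $\{1,\dots,T\}$ into residue classes modulo $3\tau$. By (A2), the chain on each class contracts by $1/8$. Hölder's inequality over the classes and (26) show that
$$\mathbb E\exp\{n(P_T-P)w\}\le\exp\{CnPw^2\}\tag{27}$$
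for every array $w$ that depends only on $x$ and satisfies $|w|\le1/60$.

*Bounded arrays.* If $|\phi|\le1/2$, successive conditioning and (A3) give
$$\mathbb E\exp\{T[(P_T-\bar P_T)\phi-\bar P_T\phi^2]\}\le1 .\tag{28}$$
This proves the lemma for the second triple and such $\phi$. By Jensen's inequality, (28) remains true with $n$ in place of $T$.

Let $|\phi|\le c_0$ for a small absolute constant $c_0$, and put $w_t(x)=\mathbb E[\phi_t+2\phi_t^2\mid X_t=x]$. Then
$$P_T\phi=\tfrac12\big[(P_T-\bar P_T)(2\phi)-\bar P_T(2\phi)^2\big]+\tfrac12P_T(2w).$$
The Cauchy–Schwarz inequality, (27) and (28) give $\mathbb Ee^{nP_T\phi}\le\exp\{nP\phi+CnP\phi^2\}$. This proves the lemma for the first triple and such $\phi$.

*General arrays.* Let $\phi'$ be $\phi$ clipped to $[-c_0,c_0]$. Since $|\phi-\phi'|\le\phi^2/c_0$, we have $\mathbb G\phi\le\mathbb G\phi'+Q\phi^2/c_0$. Also $Q\phi'^2\le Q\phi^2$. The lemma follows from the bounded case. $\square$

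The upper bounds use (A2) only through (27). By [11, Theorem 1.1], (27) also holds for a stationary chain with $L_2$ spectral gap at least $1/\tau$. Theorems 1 and 2 therefore cover such chains too.

### B.2 Proof of Lemma 2

Let $\mathcal A$ be a finite set of arrays with $\log(2|\mathcal A|)\le H$. Lemma 1 applied to $\pm\lambda\phi$ gives, for every $\lambda>0$,
$$\mathbb E\max_{\phi\in\mathcal A}\big(\lambda|\mathbb G\phi|-C\lambda^2Q\phi^2\big)\le H/m .$$
Optimizing over $\lambda$, every random element $\hat\phi$ of $\mathcal A$ satisfies
$$\mathbb E|\mathbb G\hat\phi|\lesssim\big(H\,\mathbb EQ\hat\phi^2/m\big)^{1/2}.\tag{29}$$

The link $\phi_j^M-\phi_{j-1}^M$ takes at most $|\mathcal N_j||\mathcal N_{j-1}|$ values and is $O(u_jF^M)$. By (3) and (29), it contributes at most $Cm^{-1/2}u_j^{1-d/4}(\mathbb EQ(F^M)^2)^{1/2}$.

The remainder satisfies
$$|\mathbb G(\phi^M-\phi_J^M)|\lesssim u_JQF^M\lesssim u_J\big(Q(F^M)^2\big)^{1/2}.$$
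If $M\in\mathcal N_J$, the remainder takes at most $|\mathcal N_J|$ values, and we bound it by (29) instead. Summing the contributions proves the lemma. $\square$

## C Proofs related to Theorem 2

By (25) and (A4), whenever $f_M(x)\le\kappa/4$,
$$q_{M,t}(x)=\mathbb E[\langle\mathbf N_M(x)\varepsilon_t,\varepsilon_t\rangle\mid X_t=x]+O\big(\sigma^2f_M(x)+\sigma^3\big).\tag{30}$$

### C.1 Proof of Lemma 3

Take $u_*=\min(1,R/2,\kappa/8,r_0^2)$. The inequality $|d^2(y,M)-d^2(y,M')|\le u(2d(y,M)+u)$ gives
$$|q_M-q_{M'}|\le u(4f_M+2\sigma+2u).$$
This suffices if $\sqrt u\le\sigma$ or $f_M(x)\ge\kappa/8$.

In the remaining case, (30) applies to both manifolds. Let $x'=\pi_{M'}(x)$, so that $\mathbf N_{M'}(x)=\mathbf N_{M'}(x')$. Lemma 8 at $x'$ with $r=\sqrt u$ gives $\|\mathbf N_M(x')-\mathbf N_{M'}(x')\|\lesssim\sqrt u$. By (G2) and (G3), $\|\mathbf N_M(x)-\mathbf N_M(x')\|\lesssim f_M(x)+u$. Since $\sigma<\sqrt u$, we conclude that
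$$|q_M-q_{M'}|\lesssim\sigma^2(\sqrt u+f_M+\sigma)\lesssim\sigma^2\sqrt u+uf_M .\qquad\square$$

### C.2 Proof of Lemma 4

The claim is immediate if $\sigma=0$ or if $\sigma$ exceeds a small constant. Otherwise put $r=\sigma^{2/3}\le r_0$ and
$$A(x)=r^{-d}\int_{M^*\cap B(x,r)}f_M(z)\,dz .$$
At points $x\in M^*$ with $f_M(x)\le\kappa/4$, (30) and Lemma 8 give
$$q_M-q_{M^*}\ge-C\sigma^2(r+A/r+f_M+\sigma).$$
At the other points, (10) gives $q_M-q_{M^*}\ge-f_M^2/2$, because $\sigma$ is small.

By Fubini's theorem, (G4) and (A5), $PA\lesssim Pf_M$. Hence
$$\mathcal E(M)\ge L(M)-L(M^*)\ge\tfrac12Pf_M^2-C\sigma^{4/3}Pf_M-C\sigma^{8/3}\ge\tfrac14Pf_M^2-C'\sigma^{8/3}.\qquad\square$$

## D Proofs related to Theorem 3

### D.1 Proof of Lemma 5

Suppose the integral is at most $\epsilon^2a^{d+4}$, with $\epsilon\le1$. Then there is $w\in w_j+[-a/4,a/4]^d$ such that both $x=\Phi(w)$ and $x'=(1-\gamma a^2)x$ are within $C\epsilon a^2$ of $M$.

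For a small constant $c$, $S\cap B(x,ca)\subset\Phi(\Omega_j')$. Lemma 8 with $r=ca$ and the Cauchy–Schwarz inequality give $\|\mathbf N_M(x)-\mathbf N_S(x)\|\lesssim a$. The unit vector $x$ is normal to $S$ at $x$, so $\|\mathbf N_M(x)x\|\ge1-Ca$. For small $a$, (24) now yields
$$2C\epsilon a^2\ge\|v_M(x')-v_M(x)\|\ge\gamma a^2/2 .$$
Thus $\epsilon$ is bounded below by a constant. $\square$

### D.2 Proof of Lemma 6

(i) Write $x=\Phi(w)$. If $f>\kappa/4$, then $(f-|\lambda|)^2\ge\lambda^2+f^2/2$, as required.

Otherwise let $x_0=\pi_M(x)$ and $v=x-x_0$, so that $g=\langle v,x\rangle$. Write the component of $x$ tangent to $M$ at $x_0$ as $\nu e$, with $\nu\ge0$ and $e$ a unit tangent vector. By (24), $d(x_0+te,M)\lesssim t^2$ for $0\le t\le\kappa/2$. Since $M\subset B(0,1)$,
$$0\le1-\langle\pi_M(x_0+te),x\rangle\le g-t\nu+Ct^2 .$$
Taking $t=c\nu$ gives $\nu^2\lesssim g$. This is the classical Glaeser argument for nonnegative functions.

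For $x'\in M$, put $t=\|x'-x_0\|$. By (G1) and $f+|\lambda|\le\kappa/2$,
$$|\langle v+\lambda x,\,x'-x_0\rangle|\le|\lambda|\nu t+t^2/4 .$$
Consequently,
$$\|(1+\lambda)x-x'\|^2\ge\|v+\lambda x\|^2-2|\lambda|\nu t+t^2/2\ge f^2+2\lambda g+\lambda^2-2\lambda^2\nu^2 .$$
Together with $\nu^2\lesssim g$, this proves (i).

(ii) If $f>\kappa/8$ somewhere on $E$, then $f\ge\kappa/16$ throughout $E$. In that case $g\le f\lesssim f^2$, and we take $A=0$.

Otherwise $g=\langle v_M\circ\Phi,\Phi\rangle$ on $E$. Fix $w_0\in E$. The map $\Phi$ is affine on $E$ up to $O(a^2)$. By (24), the map $v_M\circ\Phi$ is affine on $E$ up to $O(af(w_0)+a^2)$. Both affine maps have bounded coefficients, so their inner product is affine on $E$ up to $O(a^2)$. Finally, for $w\in E$,
$$af(w_0)\le af(w)+Ca^2\lesssim f^2(w)+a^2 .\qquad\square$$
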